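\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsfonts,amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\calI}{{\mathcal I}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calS}{{\mathcal S}}
\newcommand{\calT}{{\mathcal T}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\Ee}{{\rm e}}
\DeclareMathOperator{\trace}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sliced Wasserstein Steering from Arbitrary Densities\\ to Radial, Gaussian, and Student Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliced feedback controller moves an ensemble by averaging one-dimensional optimal transport displacements. Ito and Dong showed that it steers one Gaussian law to another, provided that the covariance does not degenerate. For general targets it can fail, even in the plane. We prove that in the plane it steers every initial density to every bounded, radially symmetric target density, assuming only finite second moments. The target may have holes, several modes, or heavy tails. The same conclusion holds for Gaussian and Student targets of any covariance. In dimension three, all these targets are reached whenever the state has a terminal value. In every dimension, a Gaussian or Student target is reached if and only if some limit point of the law gives no mass to Lipschitz hypersurfaces, and Gaussian targets satisfying an explicit spectral condition are always reached. The proofs combine an entropy estimate with a classification of the stationary laws at which the feedback has no expanding direction.
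\end{abstract}

\section{Introduction}
Distribution steering asks for a feedback that carries the law of a state to a prescribed law in finite time. Optimal transport solves this problem through a map in the full state space~\cite{Villani2003}. The sliced controller of Ito and Dong~\cite{ID1} needs only monotone maps between one-dimensional projections, whose displacements it averages over the sphere. After a change of time, its closed loop is the sliced Wasserstein flow~\cite{Bonnotte,CS}. The price of averaging is that nonzero displacements may cancel, so that the ensemble comes to rest away from its target.

The available convergence results for this flow concern Gaussian targets. Theorem~1 of \cite{ID1} treats Gaussian initial laws and assumes that the covariance remains positive definite up to the terminal time. Its extension in \cite{ID2} gives a rate under a uniform lower bound on the covariance. Thurin, Boyer, and Nadjahi~\cite{TBN} analyze a stochastic iteration between Gaussian laws, and between elliptical laws for which the transport maps remain linear. Cozzi and Santambrogio~\cite{CS}, building on an entropy argument of Piti\'e et al.~\cite{Pitie}, allow any initial law of finite entropy but need an isotropic Gaussian target. On the negative side, Choi and Seo~\cite{ChoiSeo} construct smooth positive densities in the plane for which the flow misses the target. Some structure of the target is therefore necessary.

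We show that in the plane rotational symmetry is enough: every initial density is steered to every radial target with bounded density. We also treat Gaussian and Student targets of arbitrary covariance. In dimension three we obtain the same conclusions if the state converges. In every dimension we give a necessary and sufficient condition for reaching a Gaussian or Student target, which contains \cite[Theorem~1]{ID1} as the case of a Gaussian initial law. The controller is never modified. For $n\ge3$ our results are conditional, except for Gaussian targets satisfying a spectral condition.

As in \cite{Pitie,CS}, we differentiate the entropy along the flow, but here it is not a Lyapunov function. It serves to produce one limit point of finite Riesz energy. This energy was linked to the sliced distance by Vauthier~\cite{Vauthier}, who showed that it is finite for limits of particle local minimizers. We then prove that the expanding part of a stationary law lies on Lipschitz hypersurfaces, which a planar law of finite energy cannot charge. Finally, we show that the target is the only stationary law with no expanding part. Earlier rigidity results require a positive density or full support~\cite{Bonnotte,TBN,ChoiSeo}, which a limit point need not have. Rigidity of limit points is also used in \cite{RSW}, to obtain conditional convergence of energy-kernel flows.

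Section~\ref{sec:prelim} fixes notation and the class of targets, and Section~\ref{sec:controller} recalls the controller. Section~\ref{sec:main} establishes existence and descent (\textbf{Proposition}~\ref{prop:flow}), selects a limit point (\textbf{Proposition}~\ref{prop:limit}), and studies stationary laws (\textbf{Propositions}~\ref{prop:geometry} and~\ref{prop:rigidity}). Convergence and an energy identity follow (\textbf{Theorems}~\ref{thm:main} and~\ref{thm:energy}). Section~\ref{sec:examples} discusses examples and the hypotheses, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n\ge2$, $\calP_2(\bbR^n)$ is the set of probability measures with finite second moment, and $W_2$ is the quadratic Wasserstein distance. Integrals in $\rmd\sigma$ are with respect to the uniform probability measure on $\calS^{n-1}$. The image of a measure $\mu$ under $x\mapsto\theta^\top x$ is written $\mu_\theta$, and
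\[
SW_2(\mu,\nu)^2:=\int W_2(\mu_\theta,\nu_\theta)^2\,\rmd\sigma .
\]
A measure and its density share one symbol. The letter $C$ denotes finite constants. The Riesz energy is
\[
\calI(\alpha,\beta):=\iint\|x-y\|^{-1}\alpha(\rmd x)\beta(\rmd y).
\]
The graph of a Lipschitz map from a subspace $L$ to $L^\perp$ is a \emph{Lipschitz curve} if $\dim L=1$, and a \emph{Lipschitz hypersurface} if $\dim L=n-1$.

A target $\rho_f\in\calP_2(\bbR^n)$ with mean $m_f$ and covariance $\Sigma_f\succ0$ is \emph{admissible} if it is of one of the following types.
\begin{itemize}
\item[(R)] $n\in\{2,3\}$, and $\rho_f$ has a bounded density that depends only on $\|x-m_f\|$.
\item[(G)] $\rho_f$ is Gaussian, or is a multivariate Student law with $k>2$ degrees of freedom.
\end{itemize}
From now on $\rho_f$ is admissible and, after a translation, $m_f=0$. Then $\rho_{f,\theta}$ is the law of $s(\theta)Z$, where $s(\theta):=\sqrt{\theta^\top\Sigma_f\theta}$ and $Z$ is a fixed symmetric variable of unit variance.

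The density $\varphi$ of $Z$ is bounded, and it is continuous and positive on an open interval that carries all the mass. For $n=3$ it is also nonincreasing on $[0,\infty)$. These facts are clear for type (G). For type (R), write the density as $f(\|x\|^2)$, so that $f\in L^1\cap L^\infty(0,\infty)$. They then follow because the projected density is proportional to $\int_{y^2}^\infty f(r)(r-y^2)^{(n-3)/2}\rmd r$. Let $\Phi$ be the distribution function of $Z$, and let $Q:=\Phi^{-1}$, extended to $[0,1]$ by its limits. On $(0,1)$, $Q$ is $C^1$ and $Q'\ge1/\sup\varphi$.

\section{Sliced Optimal Transport Feedback}\label{sec:controller}
Let $\mu\in\calP_2(\bbR^n)$ be atomless and $X\sim\mu$. By Fubini's theorem, the distribution function $F_\theta$ of $\mu_\theta$ is continuous for almost every $\theta$. For these directions define
\begin{gather*}
\calT^\theta:=s(\theta)\,Q\circ F_\theta,\qquad q_\theta:=F_\theta^{-1}\circ\Phi,\\
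Z_\theta(x):=Q(F_\theta(\theta^\top x)).
\end{gather*}
The map $\calT^\theta$ is the optimal map from $\mu_\theta$ to $\rho_{f,\theta}$~\cite[Section~2.2]{Villani2003}. The variable $Z_\theta(X)$ has the law of $Z$, and $\theta^\top X=q_\theta(Z_\theta(X))$ almost surely. Put
\[
V_\mu(x):=\int\calT^\theta(\theta^\top x)\,\theta\,\rmd\sigma,\qquad v_\mu(x):=V_\mu(x)-\frac xn .
\]
These fields are defined wherever the integral converges absolutely, hence $\mu$-almost everywhere. On that set $V_\mu$ is monotone, that is, $(V_\mu(x)-V_\mu(x'))^\top(x-x')\ge0$.

The single integrator under the ideal sliced controller of \cite{ID1} is
\begin{equation}\label{eq:loop}
\dot x(t)=u(t)=\lambda(t)\,v_{\rho(t)}(x(t)),\qquad x(0)\sim\rho_0,
\end{equation}
where $\rho(t)$ is the law of $x(t)$. As in \cite{ID2}, the gain need not be $(T-t)^{-1}$: we allow any continuous $\lambda:[0,T)\to(0,\infty)$ with $\int_0^T\lambda\,\rmd t=\infty$. A \emph{solution} is a process with atomless laws in $\calP_2(\bbR^n)$ whose paths are almost surely locally absolutely continuous and satisfy \eqref{eq:loop} for almost all $t\in[0,T)$. Our statements hold for every solution, so uniqueness is not needed. A \emph{limit point} is a $W_2$-limit of $\rho(t_j)$ for some $t_j\nearrow T$.

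We also need a Jacobian of the feedback that makes sense for singular laws. For $\sigma\otimes\mu$-almost every $(\theta,x)$, the monotone function $q_\theta$ is differentiable at $Z_\theta(x)$. Set
\begin{equation}\label{eq:slope}
d_\theta(x):=\frac{s(\theta)}{q_\theta'(Z_\theta(x))},\qquad M_\mu(x):=\int d_\theta(x)\,\theta\theta^\top\rmd\sigma .
\end{equation}
Since $\calT^\theta$ is nondecreasing and $\calT^\theta(q_\theta(z))=s(\theta)z$, the number $d_\theta(x)\in(0,\infty]$ is the derivative of $\calT^\theta$ at $\theta^\top x$. We read $M_\mu(x)$ as a quadratic form with values in $[0,\infty]$. If $\mu_\theta$ has a density, then for $\mu$-almost every $x$,
\begin{equation}\label{eq:slope2}
d_\theta(x)=s(\theta)\,Q'(F_\theta(\theta^\top x))\,\mu_\theta(\theta^\top x).
\end{equation}
An atomless $\mu\in\calP_2(\bbR^n)$ is \emph{stationary} if $v_\mu=0$ $\mu$-almost everywhere. A stationary law is \emph{nonexpanding} if $M_\mu\preceq I/n$ $\mu$-almost everywhere.

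\section{Sliced Distribution Steering beyond Gaussians}\label{sec:main}
In this section, $\rho_0\in\calP_2(\bbR^n)$ is any absolutely continuous law. Its entropy may be infinite.

\subsection{Gradient and entropy analysis}
The first result collects the basic properties of the closed loop. Existence and \eqref{eq:descent} are known under various hypotheses~\cite{Bonnotte,ID2,ChoiSeo}. Appendix~\ref{app:flow} gives a proof in our setting.

\begin{proposition}\label{prop:flow}
A solution of \eqref{eq:loop} exists. For every solution, each $\rho(t)$ is absolutely continuous, the family $\{\rho(t)\}_{t<T}$ is relatively compact for $W_2$, and
\begin{equation}\label{eq:descent}
\frac{\rmd}{\rmd t}SW_2(\rho(t),\rho_f)^2=-2\lambda(t)\,\bbE\|v_{\rho(t)}(x(t))\|^2 .
\end{equation}
Every atomless limit point is stationary.
\end{proposition}

Formally, $\trace M_\mu-1$ is the divergence of $v_\mu$. An ensemble with bounded second moment cannot expand its volume at a positive rate forever. This leads to the next result, proved in Appendix~\ref{app:limit}.

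\begin{proposition}\label{prop:limit}
Every solution has a limit point $\mu$ with
\begin{equation}\label{eq:limit}
\calI(\mu,\mu)<\infty,\qquad\int\trace M_\mu\,\rmd\mu\le1 .
\end{equation}
If $x(t)$ converges in probability as $t\nearrow T$, then also $\trace M_\mu\le1$ $\mu$-almost everywhere.
\end{proposition}

\subsection{Reachability of admissible targets}
A field cannot vanish at two nearby points that are separated along an expanding direction. Appendix~\ref{app:geometry} turns this observation into the following statement.

\begin{proposition}\label{prop:geometry}
A stationary law $\mu$ is nonexpanding in each of the following cases:
\begin{itemize}
\item[(a)] $\mu$ gives no mass to any Lipschitz hypersurface;
\item[(b)] $n=2$ and $\calI(\mu,\mu)<\infty$;
\item[(c)] $n=3$, $\calI(\mu,\mu)<\infty$, and $\trace M_\mu\le1$ $\mu$-almost everywhere.
\end{itemize}
\end{proposition}

The structure of the target enters through the following rigidity result.

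\begin{proposition}\label{prop:rigidity}
Every nonexpanding stationary law equals $\rho_f$.
\end{proposition}

The proof is in Appendix~\ref{app:rigidity}. For type (R), an integration by parts on the sphere shows that the law is radial, and a maximum principle compares it with the dilates of the target. For type (G), we use a Stein identity. We can now state the main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\rho_0\in\calP_2(\bbR^n)$ be absolutely continuous, let $\rho_f$ be admissible, and consider any solution of \eqref{eq:loop}. Then
\begin{equation}\label{eq:conv}
\lim_{t\nearrow T}W_2(\rho(t),\rho_f)=0
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $n=2$;
\item[(ii)] $n=3$, and $x(t)$ converges in probability as $t\nearrow T$;
\item[(iii)] some limit point gives no mass to any Lipschitz hypersurface;
\item[(iv)] $\rho_f$ is Gaussian and $\lambda_{\max}(\Sigma_f)\trace(\Sigma_f^{-1})\le n+2$.
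\end{itemize}
\end{theorem}

Condition (iii) is also necessary for \eqref{eq:conv}, because $\rho_f$ has a density. Under the hypotheses of \cite[Theorem~1]{ID1}, the limit points are nondegenerate Gaussian laws, so that theorem is a special case of (iii). Case (iv) covers an open set of covariances containing the isotropic ones, for which the left-hand side equals $n$. The hypothesis in (ii) holds, for instance, if $\int_0^T\|u\|\,\rmd t<\infty$ almost surely.

\subsection{Relationship between the sliced distance and control energy}
Integrating \eqref{eq:descent} and using \eqref{eq:conv} gives the following identity.

\begin{theorem}\label{thm:energy}
In each case of Theorem~\ref{thm:main},
\[
\bbE\left[\int_0^T\frac{\|u(t)\|^2}{\lambda(t)}\,\rmd t\right]=\frac12SW_2(\rho_0,\rho_f)^2 .
\]
\end{theorem}

\begin{remark}
Theorem~2 of \cite{ID1} states this identity without the weight $1/\lambda(t)=T-t$, but the weight is needed. For that gain, the mean satisfies $m(t)-m_f=(1-t/T)^{1/n}(m(0)-m_f)$. Hence $\bbE\|u\|^2\ge\|\dot m\|^2$ is not integrable when $n\ge2$ and $m(0)\ne m_f$.
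\end{remark}

\section{Examples}\label{sec:examples}
In the plane, Theorem~\ref{thm:main} applies to the uniform law on a disc, on an annulus, or on finitely many concentric annuli. The initial density needs no symmetry, and its support may be disjoint from that of the target. Any planar elliptical target with bounded density and finite second moment is also reached if the controller is run in the coordinates $\Sigma_f^{-1/2}x$, where that target is radial.

Absolute continuity of $\rho_0$ cannot be omitted. For a radial target, and $\mu$ uniform on a centered sphere, $V_\mu$ is normal to the sphere and its length there does not depend on the radius. One radius therefore gives a stationary law; see \cite{DM} for the Gaussian case and \cite{CS,VKM} for other singular examples.

Rotational symmetry cannot be weakened to the symmetry of the square, since the planar counterexample of \cite{ChoiSeo} has a bounded target density with that symmetry. The same paper reports a question left open by Brosse: whether a radial law on a planar annulus can be stationary for a different, nonnegative target. For absolutely continuous laws and radial targets with bounded density, Propositions~\ref{prop:geometry} and~\ref{prop:rigidity} show that it cannot.

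\section{Concluding Remarks}\label{sec:conclusion}
In the plane, the sliced controller steers every density in $\calP_2(\bbR^2)$ to every admissible target, and neither endpoint has to be Gaussian or close to a Gaussian law. In higher dimensions, it can miss an admissible target only if every limit point has mass on a Lipschitz hypersurface.

Three questions remain: (i) whether such a collapse can occur for a Gaussian target outside case (iv) when $n\ge3$; (ii) whether radial targets with unbounded or singular densities are reached in the plane; and (iii) at what rate the convergence takes place, since our compactness argument gives none.

\appendices

\section{Proof of Proposition~\ref{prop:flow}}\label{app:flow}
In the appendices we use the time $\tau=\int_0^t\lambda\in[0,\infty)$ and write $X_\tau=x(t)$ and $\rho_\tau=\rho(t)$. Thus $\dot X_\tau=v_{\rho_\tau}(X_\tau)$.

\begin{lemma}\label{lem:cont}
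If $X^j\to X$ in $L^2$, with atomless laws $\mu^j$ and $\mu$, then $v_{\mu^j}(X^j)\to v_\mu(X)$ in $L^2$.
\end{lemma}
\begin{proof}
For almost every $\theta$, the functions $F^j_\theta$ and $F_\theta$ are all continuous, so $F^j_\theta\to F_\theta$ uniformly. Hence $Z^j_\theta(X^j)\to Z_\theta(X)$ in probability. These variables all have the law of $Z$, so they converge in $L^2$. Conclude by dominated convergence in $\theta$.
\end{proof}

\emph{A priori bounds.} We treat solutions together with the Euler polygons of step $h\le1$,
\[
X_{jh+r}=\Big(1-\frac rn\Big)X_{jh}+rV_{\rho_{jh}}(X_{jh}),\qquad 0\le r\le h .
\]
In both cases, monotonicity of $V$ gives
\begin{equation}\label{eq:expand}
\|X_\tau(\omega)-X_\tau(\omega')\|\ge\Ee^{-\tau}\|X_0(\omega)-X_0(\omega')\|
\end{equation}
for all $\omega,\omega'$ outside a null set. Thus $X_0$ is a Lipschitz function of $X_\tau$. Lipschitz maps of $\bbR^n$ preserve null sets, so $\rho_\tau$ is absolutely continuous. By induction, this also shows that the polygons are well defined.

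Choose a convex, increasing, superlinear $\Psi$ such that $\Psi(\|X_0\|^2)$ and $\Psi(n^2Z^2\max s^2)$ are integrable. In both cases $X_\tau$ is a weighted average of $X_0$ and of variables $nV_{\rho_r}(X_r)$. Jensen's inequality bounds $\bbE\Psi(\|X_\tau\|^2)$ uniformly in $\tau$ and $h$. Hence $\|X_\tau\|^2$ is uniformly integrable, which gives relative compactness for $W_2$. Also $\bbE\|\dot X_\tau\|^2\le C$.

\emph{Existence.} The last bound makes the laws of the polygons tight in $C([0,\infty);\bbR^n)$. By Skorokhod's theorem, we may assume that a sequence with $h\to0$ converges almost surely, and hence in $L^2$ at each time. Inequality \eqref{eq:expand} passes to any two paths in the support of the limit law, so the limit has absolutely continuous marginals. Lemma~\ref{lem:cont} now allows passage to the limit in the integral form of the scheme.

\emph{Descent.} Let $X\sim\mu$ and $X'\sim\mu'$ have atomless laws. Coupling $\theta^\top X'$ with $\calT^\theta(\theta^\top X)$ gives the semiconcavity inequality of \cite{VKM,ChoiSeo}:
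\begin{align*}
&SW_2(\mu',\rho_f)^2-SW_2(\mu,\rho_f)^2\\
&\quad\le-2\,\bbE[v_\mu(X)^\top(X'-X)]+\tfrac1n\bbE\|X'-X\|^2 .
\end{align*}
By Lemma~\ref{lem:cont}, a solution is a $C^1$ curve in $L^2$. Applying the inequality to two nearby times, in both orders, yields \eqref{eq:descent}.

\emph{Limit points.} By \eqref{eq:descent}, $\int_0^\infty\bbE\|\dot X_\tau\|^2\rmd\tau<\infty$. If $\rho_{\tau_j}\to\mu$, there are therefore $\tau_j'\in[\tau_j,\tau_j+1]$ with $\bbE\|\dot X_{\tau_j'}\|^2\to0$ and $\rho_{\tau_j'}\to\mu$. Realize this convergence in $L^2$. If $\mu$ is atomless, Lemma~\ref{lem:cont} shows that it is stationary.

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
\begin{lemma}\label{lem:volume}
Let $A$ be an event of positive probability, given which $X_0$ has a bounded density. Then
\[
\liminf_{\tau\to\infty}\bbE[\trace M_{\rho_\tau}(X_\tau)\mid A]\le1 .
\]
\end{lemma}
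\begin{proof}
All expectations in this proof are conditional on $A$. Write $X=X_\tau$ and $v=v_{\rho_\tau}$, and let $p$ be the density of $X$. Let $N$ be an independent standard Gaussian vector, with density $g$. For $\varepsilon\in(0,1]$, let $Y=X+\varepsilon N$ have density $p_\varepsilon$, and set $h_\varepsilon(\tau)=-\int p_\varepsilon\log p_\varepsilon$. The density bound at time $0$ and the second moment bound give
\begin{equation}\label{eq:hbound}
h_\varepsilon(\tau)-h_\varepsilon(0)\le C
\end{equation}
uniformly in $\tau$ and $\varepsilon$.

The density $p_\varepsilon$ solves the continuity equation with flux $J(y)=p_\varepsilon(y)\bbE[v(X)\mid Y=y]$. Hence $h_\varepsilon$ is locally absolutely continuous and
\[
h_\varepsilon'=-\bbE[v(X)^\top\nabla\log p_\varepsilon(Y)].
\]
To justify the integration by parts, insert a cutoff $\chi(y/L)$ and let $L\to\infty$. The error vanishes because $|\log p_\varepsilon|\le C_\varepsilon(1+\|y\|^2)$ and $\int(1+\|y\|)\|J\|\,\rmd y\le C$.

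Let $X'$ be a copy of $X$ that is conditionally independent of $X$ given $Y$. We have $\varepsilon^2\nabla\log p_\varepsilon(Y)=\bbE[X'\mid Y]-Y$ and $\bbE[v(X)^\top N]=0$. By the symmetry between $X$ and $X'$,
\[
h_\varepsilon'=\frac1{2\varepsilon^2}\bbE[(v(X)-v(X'))^\top(X-X')].
\]
Moreover, $\bbE\|X-X'\|^2=2\bbE\|X-\bbE[X\mid Y]\|^2\le2n\varepsilon^2$. Therefore $h_\varepsilon'+1$ is at least
\begin{equation}\label{eq:prod}
\int\bbE\,\frac{\big(\calT^\theta(\theta^\top X)-\calT^\theta(\theta^\top X')\big)\,\theta^\top(X-X')}{2\varepsilon^2}\,\rmd\sigma ,
\end{equation}
whose integrand is nonnegative.

Put $N'=(Y-X')/\varepsilon$, so that $X'=X+\varepsilon(N-N')$. The triple $(X,N,N')$ has density
\[
p(x)g(\xi)g(\xi')\,\frac{p(x+\varepsilon\xi-\varepsilon\xi')}{p_\varepsilon(x+\varepsilon\xi)} .
\]
By continuity of translations in $L^1$, the fraction tends to $1$ in measure with respect to $p\otimes g\otimes g$. The integrand of \eqref{eq:prod} tends to $d_\theta(x)(\theta^\top(\xi-\xi'))^2/2$ almost everywhere. By Fatou's lemma, the lower limit of \eqref{eq:prod} as $\varepsilon\to0$ is at least $\bbE\trace M_{\rho_\tau}(X_\tau)$. Fatou's lemma in time and \eqref{eq:hbound} now give $\int_0^\tau\bbE\trace M_{\rho_r}(X_r)\,\rmd r\le\tau+C$, which proves the claim.
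\end{proof}

\begin{lemma}\label{lem:lsc}
Let absolutely continuous laws $\mu^j$ converge to $\mu$ in $W_2$, and let measures $0\le\alpha^j\le\mu^j$ converge weakly to $\alpha$. Put $D=\liminf_j\int\trace M_{\mu^j}\,\rmd\alpha^j$. Then $\calI(\alpha,\mu)\le CD$. If $\calI(\mu,\mu)<\infty$, then $\int\trace M_\mu\,\rmd\alpha\le D$.
\end{lemma}
\begin{proof}
We use a weighted form of Kaufman's projection argument~\cite[Chapter~9]{Mattila}. Let $\delta_\varepsilon$ be the centered Gaussian density on $\bbR$ of variance $\varepsilon^2$. Let $w\ge0$ be bounded and continuous on $\calS^{n-1}\times\bbR$. For $x\ne x'$, the integral
\[
\int w(\theta,\theta^\top x)\,\delta_\varepsilon(\theta^\top(x-x'))\,\rmd\sigma
\]
is at most $C/\|x-x'\|$. As $\varepsilon\to0$, it tends to
\[
K_w(x,x'):=\frac{c_n}{\|x-x'\|}\operatorname*{avg}_{\theta\perp x-x'}w(\theta,\theta^\top x),
\]
where $c_n>0$ is the density of $\theta_1$ at $0$ and the average is over unit vectors.

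If $\calI(\beta,\beta)<\infty$, the choice $w=1$ and Plancherel's theorem show that $(\theta,y)\mapsto\beta_\theta(y)$ is a density in $L^2(\rmd\sigma\,\rmd y)$. For $0\le\beta'\le\beta$, dominated convergence then gives
\begin{equation}\label{eq:kernel}
\iint w\,\beta'_\theta\,\beta_\theta\,\rmd y\,\rmd\sigma=\iint K_w\,\rmd\beta'\,\rmd\beta .
\end{equation}
By truncation and monotone convergence, \eqref{eq:kernel} also holds for every absolutely continuous $\beta$.

Define $Q'=1/\sup\varphi$ at $0$ and $1$, so that $Q'$ is lower semicontinuous on $[0,1]$. By \eqref{eq:slope2},
\[
\int\trace M_{\mu^j}\rmd\alpha^j=\iint a^j\alpha^j_\theta\,\mu^j_\theta\,\rmd y\,\rmd\sigma,\quad a^j:=s\,Q'(F^j_\theta).
\]
The functions $a^j$ have a common positive lower bound. Thus \eqref{eq:kernel} with $w=1$ and the lower semicontinuity of $\calI$ give the first claim.

For the second, let $a(\theta,y)$ be $s(\theta)$ times the minimum of $Q'$ over $[F_\theta(y-),F_\theta(y)]$. This function is positive and lower semicontinuous, and equals $sQ'(F_\theta)$ for almost every $\theta$. If $(\theta_j,y_j)\to(\theta,y)$, all limit values of $F^j_{\theta_j}(y_j)$ lie in $[F_\theta(y-),F_\theta(y)]$. Hence any continuous, compactly supported $w$ with $0\le w<a$ satisfies $w\le a^j$ for large $j$. The kernel $K_w$, set to zero on the diagonal, is nonnegative and lower semicontinuous. So \eqref{eq:kernel} gives $\iint w\,\alpha_\theta\mu_\theta\,\rmd y\,\rmd\sigma\le D$. Let $w$ increase to $a$.
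\end{proof}

We now prove the proposition. The events $A_j=\{\rho_0(X_0)\le j\}$ satisfy $\bbP(A_j)\to1$. For large $j$, Lemma~\ref{lem:volume} gives $\tau_j\ge j$ with
\begin{equation}\label{eq:times}
\bbE[\trace M_{\rho_{\tau_j}}(X_{\tau_j})\,1_{A_j}]\le\bbP(A_j)+1/j .
\end{equation}
Along a subsequence, $\rho_{\tau_j}\to\mu$. The measures $\alpha^j=\bbP(\{X_{\tau_j}\in\cdot\}\cap A_j)$ also tend to $\mu$, and Lemma~\ref{lem:lsc} gives \eqref{eq:limit}.

Suppose that $X_\tau\to X_\infty$ in probability, so that $X_\infty\sim\mu$. For a Borel set $B$ with $\mu(B)>0$, choose times as in \eqref{eq:times} for the events $A_j\cap\{X_\infty\in B\}$. Now $\alpha^j\to\mu|_B$, so $\int_B\trace M_\mu\,\rmd\mu\le\mu(B)$. Since $B$ is arbitrary, the last assertion follows.

\section{Proof of Proposition~\ref{prop:geometry}}\label{app:geometry}
Call a unit vector $e$ \emph{tangent} to a set $E$ at $x$ if $(x_i-x)/\|x_i-x\|\to e$ for some $x_i\in E\setminus\{x\}$ tending to $x$. We use two standard facts~\cite{Mattila}.

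First, fix a subspace $L$. The points of $E$ at which no tangent vector lies in $L^\perp$ are covered by countably many Lipschitz graphs over $L$. Indeed, let $\Pi$ be the projection onto $L$. For each such point $x$ there is $j$ such that $\|\Pi(x'-x)\|\ge\|x'-x\|/j$ for all $x'\in E$ within distance $1/j$ of $x$. Split the points with a given $j$ into countably many sets of diameter less than $1/j$. On each of them, $\Pi$ has a Lipschitz inverse.

Second, a law with $\calI(\mu,\mu)<\infty$ gives no mass to Lipschitz curves. Otherwise, cut an arc of positive mass into $O(1/r)$ pieces of diameter at most $r$. The Cauchy--Schwarz inequality gives $(\mu\otimes\mu)\{\|x-x'\|\le r\}\ge r/C$ for $r\le1$. Integrating against $r^{-2}\rmd r$ yields $\calI(\mu,\mu)=\infty$.

Let $S$ be the set of points $x$ where $v_\mu(x)=0$ and where, for almost every $\theta$, we have $\theta^\top x=q_\theta(Z_\theta(x))$ and $d_\theta(x)$ is defined. Then $\mu(S)=1$. For distinct $x,x'\in S$,
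\begin{equation}\label{eq:secant}
\int\frac{\calT^\theta(\theta^\top x')-\calT^\theta(\theta^\top x)}{\|x'-x\|}\,\theta\,\rmd\sigma=\frac1n\,\frac{x'-x}{\|x'-x\|} .
\end{equation}

\emph{Cases (a) and (b).} Take the inner product of \eqref{eq:secant} with $(x'-x)/\|x'-x\|$. The integrand becomes nonnegative, so Fatou's lemma gives $e^\top M_\mu(x)e\le1/n$ whenever $e$ is tangent to $S$ at $x$. Now fix a unit vector $e$. By the first fact with $L=e^\perp$, the set $\{x\in S:e^\top M_\mu(x)e>1/n\}$ is covered by countably many Lipschitz hypersurfaces. In case (a) it is therefore $\mu$-null. A countable dense set of vectors $e$ suffices, again by Fatou's lemma. This proves (a). Case (b) follows from (a) and the second fact.

\emph{Case (c).} Here we pass to the limit in \eqref{eq:secant} itself, using a two-point maximal inequality in the manner of \cite{Hajlasz}. Let $H_\theta$ be the uncentered Hardy--Littlewood maximal function of $\sqrt{\varphi/q_\theta'}$, taken to be zero where $\varphi=0$. Let $z\ne z'$ with $|z|\le|z'|$ and $\varphi(z')>0$. Then $\varphi\ge\varphi(z')$ between $z$ and $z'$. With averages over that interval, Jensen's inequality gives
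\[
\frac{z'-z}{q_\theta(z')-q_\theta(z)}\le\frac1{\operatorname{avg}q_\theta'}\le\Big(\operatorname{avg}\frac1{\sqrt{q_\theta'}}\Big)^2\le\frac{H_\theta(z')^2}{\varphi(z')} .
\]
Put $G_x(\theta)=s(\theta)(H_\theta^2/\varphi)(Z_\theta(x))$. The integrand in \eqref{eq:secant} then has norm at most $G_x(\theta)+G_{x'}(\theta)$. By the $L^2$ maximal inequality,
\[
\iint G_x\,\rmd\sigma\,\rmd\mu\le C\int\trace M_\mu\,\rmd\mu<\infty .
\]
Choose a superlinear $\Psi\ge0$ with $\iint\Psi(G_x)\,\rmd\sigma\,\rmd\mu<\infty$. The sets $E_j=\{x\in S:\int\Psi(G_x)\,\rmd\sigma\le j\}$ cover $\mu$-almost all of $\bbR^3$, and each family $\{G_x\}_{x\in E_j}$ is uniformly integrable. By Vitali's theorem, \eqref{eq:secant} gives $M_\mu(x)e=e/3$ for every vector $e$ tangent to $E_j$ at $x\in E_j$.

If the kernel of $M_\mu(x)-I/3$ has dimension at most one, then some coordinate axis is orthogonal to none of these tangent vectors. By the two facts, such points form a $\mu$-null set. Thus, $\mu$-almost everywhere, the symmetric matrix $M_\mu-I/3$ has rank at most one and nonpositive trace. It is therefore negative semidefinite.

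\section{Proof of Proposition~\ref{prop:rigidity}}\label{app:rigidity}
Let $\mu$ be stationary and nonexpanding, and let $X\sim\mu$. Since $\bbE[X^\top v_\mu(X)]=0$,
\begin{equation}\label{eq:virial}
\int\bbE\big[\theta^\top X\,\big(\theta^\top X-\calT^\theta(\theta^\top X)\big)\big]\rmd\sigma=0 .
\end{equation}

\subsection{Gaussian and Student targets}
The computation extends \cite[Lemma~1]{ID1}. For a Gaussian target, it is an infinitesimal form of the $W_2$-contraction of the Ornstein--Uhlenbeck semigroup.

Let $b=0$ in the Gaussian case and $b=1/(k-1)<1$ in the Student case. Then $\int_z^\infty r\varphi(r)\,\rmd r=(1-b+bz^2)\varphi(z)$. By Fubini's theorem, every nondecreasing $q$ with $\bbE q(Z)^2<\infty$ satisfies the Stein inequality
\begin{equation}\label{eq:stein}
\bbE[Zq(Z)]\ge\bbE[(1-b+bZ^2)\,q'(Z)],
\end{equation}
where the singular part of $\rmd q$ has been discarded.

For a given $\theta$, put $a(y)=(1-b)s^2+by^2$, $U=q_\theta(Z)$, $Y=sZ$, and $P=q_\theta'(Z)/s$. Multiply $M_\mu(X)-I/n\preceq0$ by $(1-b)\Sigma_f+bXX^\top\succeq0$, and take the trace and the expectation. This gives $\int\bbE[a(U)/P-a(U)]\,\rmd\sigma\le0$. Next, \eqref{eq:stein} reads $\bbE[YU]\ge\bbE[a(Y)P]$, and $\bbE Y^2=\bbE a(Y)$. Adding \eqref{eq:virial} and writing $U(U-Y)=(U-Y)^2+YU-Y^2$, we obtain
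\begin{align*}
0&\ge\int\bbE\Big[\frac{a(U)}P+a(Y)P-a(U)-a(Y)\\
&\hspace{38mm}+(U-Y)^2\Big]\rmd\sigma\\
&\ge\int\bbE\Big[(U-Y)^2-\big(\sqrt{a(U)}-\sqrt{a(Y)}\big)^2\Big]\rmd\sigma .
\end{align*}
Since $\sqrt a$ is $\sqrt b$-Lipschitz, the last line is at least $(1-b)SW_2(\mu,\rho_f)^2$. Hence $\mu=\rho_f$.

\subsection{Radial targets: the stationary law is radial}
Now $s$ is constant, and by scaling we take $s=1$. Since $\trace M_\mu\le1$, for almost every $\theta$ the function $F_\theta=\Phi\circ\calT^\theta$ has a finite derivative $\mu_\theta$-almost everywhere. Thus $\mu_\theta$ has a density $p_\theta$, and $p_\theta(\theta^\top x)\le Cd_\theta(x)$ by \eqref{eq:slope2}.

Fix a skew-symmetric matrix $\Omega$ and put $\omega_\theta(x)=\theta^\top\Omega x$. Let $j_\theta$ and $l_\theta$ be the densities of the projections of $\omega_\theta\mu$ and $\omega_\theta^2\mu$ in the direction $\theta$. Then $j^2\le pl$, and the bound on $p$ gives
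\begin{equation}\label{eq:L2}
\iint(p^2+pl)\,\rmd y\,\rmd\sigma\le C\,\bbE[1+\|X\|^2] .
\end{equation}
In particular, $p,j\in L^2(\rmd\sigma\,\rmd y)$. We show that $j=0$.

Let $R\in C^1([0,1])$ satisfy $R(1/2)=0$ and $0\le R'\le Q'$. A superscript $\varepsilon$ denotes convolution in $y$ with $\delta_\varepsilon$. Let $D$ denote differentiation along the rotations $\theta\mapsto\Ee^{r\Omega}\theta$. For fixed $x$,
\begin{align*}
D\omega_\theta(x)&=(\Omega\theta)^\top\Omega x,\\
D[F^\varepsilon_\theta(\theta^\top x)]&=j^\varepsilon_\theta(\theta^\top x)-\omega_\theta(x)\,p^\varepsilon_\theta(\theta^\top x).
\end{align*}
Rotations preserve $\sigma$, so $\int D[R(F^\varepsilon)\omega]\,\rmd\sigma=0$. That is,
\[
\int R(F^\varepsilon)(\Omega\theta)^\top\Omega x\,\rmd\sigma=\int R'(F^\varepsilon)(p^\varepsilon\omega^2-j^\varepsilon\omega)\,\rmd\sigma ,
\]
where functions of $y$ are evaluated at $\theta^\top x$.

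Integrate over $\{\|x\|\le L\}$ with respect to $\mu$, and let $\varepsilon\to0$. This is legitimate because $p^\varepsilon\to p$ and $j^\varepsilon\to j$ in $L^2$, while the projections of $\omega\mu$ and $\omega^2\mu$ restricted to this ball are bounded by $C_Lp$. Then let $L\to\infty$, using \eqref{eq:L2} for domination. We obtain
\begin{align*}
\iint R'(F)\,j^2\,\rmd y\,\rmd\sigma&=\bbE\int R'(F)\,p\,\omega^2\,\rmd\sigma\\
&\quad-\bbE\int R(F)(\Omega\theta)^\top\Omega X\,\rmd\sigma .
\end{align*}
By \eqref{eq:slope2}, the first term on the right is at most
\[
\bbE[(\Omega X)^\top M_\mu(X)\,\Omega X]\le\tfrac1n\bbE\|\Omega X\|^2 .
\]
Let $R'$ increase to $Q'$ on $(0,1)$. Since $|R|\le|Q|$, the subtracted term tends to
\[
\bbE[(\Omega V_\mu(X))^\top\Omega X]=\tfrac1n\bbE\|\Omega X\|^2 ,
\]
by stationarity. Hence $\iint Q'(F)j^2\,\rmd y\,\rmd\sigma=0$, and $j=0$ almost everywhere.

It follows that $\bbE[\xi^\top\Omega X\,\Ee^{{\rm i}\xi^\top X}]=0$ for almost every $\xi\in\bbR^n$, and by continuity for all $\xi$. As $\Omega$ is arbitrary, the characteristic function of $\mu$ is invariant under rotations. Thus $\mu$ is radial.

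\subsection{Radial targets: comparison with dilates}
For a radial law $\alpha$, write $\bar\alpha(y)=\alpha\{x_1>y\}$. The next lemma is an analogue, for these tails, of the domination principle of potential theory~\cite{Landkof}.

\begin{lemma}\label{lem:dom}
Let $n\in\{2,3\}$, and let $\alpha,\beta$ be radial probability measures with no mass at the origin. If $\bar\beta(\|x\|)\le\bar\alpha(\|x\|)$ for $\alpha$-almost every $x$, then $\bar\beta\le\bar\alpha$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
The function $g=\bar\alpha-\bar\beta$ is continuous and vanishes at $0$ and at $\infty$. It is nonnegative on the support $E$ of the law of $\|x\|$ under $\alpha$.

For $n=3$, the uniform law on the sphere of radius $r$ has tail $(1-y/r)_+/2$. On each component of $(0,\infty)\setminus E$, the function $\bar\alpha$ is therefore affine and $\bar\beta$ is convex. So $g$ is concave there, with nonnegative limits at both ends, and $g\ge0$.

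For $n=2$, put $N(r)=(\alpha-\beta)\{\|x\|>r\}$. Abel's inversion formula gives
\begin{equation}\label{eq:abel}
N(r)=-2\int_r^\infty\frac{y\,g'(y)}{\sqrt{y^2-r^2}}\,\rmd y .
\end{equation}
It suffices to check this for a circle of radius $a>r$, where it reads $\frac2\pi\int_r^a y\,[(y^2-r^2)(a^2-y^2)]^{-1/2}\rmd y=1$.

Convolve $w\mapsto g(\Ee^w)$ and $w\mapsto N(\Ee^w)$ with a smooth probability density supported near $0$, and call the results $\gamma$ and $\widetilde N$. Then $\gamma'$ and $\gamma''$ are bounded and integrable, and tend to $0$ at infinity. Formula \eqref{eq:abel} becomes
\begin{gather*}
\widetilde N(w)=-2\int_0^\infty\kappa(\xi)\gamma'(w+\xi)\,\rmd\xi,\\
\kappa(\xi):=(1-\Ee^{-2\xi})^{-1/2}.
\end{gather*}

Suppose that $\min g<0$. The set $\{g\le\frac12\min g\}$ is a compact subset of $(0,\infty)\setminus E$. If the mollifier is narrow enough, $\gamma$ attains a negative global minimum at some $w_0$ with $\Ee^{w_0}$ in this set. Moreover, $\widetilde N$ is nondecreasing near $w_0$, because $\alpha$ has no mass at the radii involved.

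On the other hand, $\gamma'(w_0)=0$. We may therefore integrate by parts twice, with vanishing boundary terms:
\begin{align*}
\widetilde N'(w_0)&=-2\int_0^\infty\kappa(\xi)\gamma''(w_0+\xi)\,\rmd\xi\\
&=-2\int_0^\infty\kappa''(\xi)\,[\gamma(w_0+\xi)-\gamma(w_0)]\,\rmd\xi .
\end{align*}
Here $\kappa''>0$, since $\kappa$ is a power series in $\Ee^{-2\xi}$ with positive coefficients. The bracket is nonnegative and tends to $-\gamma(w_0)>0$. Hence $\widetilde N'(w_0)<0$, a contradiction.
\end{proof}

Since $\mu$ is radial, $\calT^\theta=\calT$ does not depend on $\theta$. The map $\calT$ is odd, and it is locally absolutely continuous where $0<F<1$. Put $H(y)=\calT(y)/y$ for $y>0$, and let $\ell>0$ be the essential supremum of $H(\|X\|)$. For $\mu$-almost every $x$, with $r=\|x\|$, we have $\int\calT'(r\theta_1)\,\rmd\sigma=\trace M_\mu(x)\le1$.

For $n=3$, $\theta_1$ is uniform on $[-1,1]$. The inequality says that $H(r)\le1$, so $\ell\le1$.

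For $n=2$, it says that $\int_0^r\calT'(y)(r^2-y^2)^{-1/2}\rmd y\le\pi/2$. Write the kernel as $1/r+\int_0^yz(r^2-z^2)^{-3/2}\rmd z$ and apply Fubini's theorem to get
\begin{equation}\label{eq:planar}
H(r)+\int_0^1\frac{z\,[H(r)-zH(rz)]}{(1-z^2)^{3/2}}\,\rmd z\le\frac\pi2 .
\end{equation}
The integrand is nonnegative because $\calT$ is nondecreasing. Hence $\ell\le\pi/2$.

In both dimensions, $\bar\mu(r)=\bar\rho_f(\calT(r))\ge\bar\rho_f(\ell r)$ for $\mu$-almost every $x$. Apply Lemma~\ref{lem:dom} to $\mu$ and the image of $\rho_f$ under $x\mapsto x/\ell$. The inequality then holds for all $r$, so
\begin{equation}\label{eq:ratio}
H(y)\le\ell\qquad\text{for all }y>0 .
\end{equation}

For $n=2$, the bracket in \eqref{eq:planar} is thus at least $(H(r)-\ell z)_+$. Choose radii that satisfy \eqref{eq:planar} and for which $H(r)\to\ell$. Fatou's lemma gives
\[
\frac\pi2\ge\ell\Big(1+\int_0^1\frac{z(1-z)}{(1-z^2)^{3/2}}\,\rmd z\Big)=\frac\pi2\,\ell .
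\]
So $\ell\le1$ in this case too. By \eqref{eq:ratio} and oddness, $y(y-\calT(y))\ge0$ for all $y$. Then \eqref{eq:virial} forces $\calT(y)=y$ for $\mu_\theta$-almost every $y$, and $\mu=\rho_f$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
It suffices to show that $\rho_f$ is a limit point. Indeed, \eqref{eq:descent} then gives $SW_2(\rho(t),\rho_f)\to0$, so there is no other limit point, and relative compactness yields \eqref{eq:conv}.

In case (iii), the given limit point is atomless and hence stationary. It equals $\rho_f$ by Propositions~\ref{prop:geometry}(a) and~\ref{prop:rigidity}.

In the other cases, let $\mu$ be the limit point from Proposition~\ref{prop:limit}. It has finite Riesz energy, so it is atomless and stationary. In cases (i) and (ii), it is nonexpanding by Proposition~\ref{prop:geometry}(b) and (c), respectively, and equals $\rho_f$ by Proposition~\ref{prop:rigidity}.

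It remains to treat case (iv). Let $X\sim\mu$ and $\Sigma=\bbE[XX^\top]$. For $\theta\in\bbR^n$, let $c(\theta)$ be the maximum of $\bbE[Z\,\theta^\top X]$ over all couplings of $Z$ and $X$. This function is convex and positively homogeneous. For almost every unit $\theta$, the maximum is attained by $Z_\theta(X)$, so $\nabla c(\theta)=\bbE[Z_\theta(X)X]$. The function
\[
W(\theta):=W_2(\mu_\theta,\rho_{f,\theta})^2=\theta^\top\Sigma\theta+s^2-2sc
\]
is locally Lipschitz and homogeneous of degree two. Since $\nabla s=\Sigma_f\theta/s$, almost everywhere we have
\[
s\nabla c-\Sigma\theta=(1-c/s)\,\Sigma_f\theta-\tfrac12\nabla W .
\]
Let $A=\Sigma_f^{-1}$. Stationarity gives
\[
0=\bbE[(AX)^\top v_\mu(X)]=\int(A\theta)^\top(s\nabla c-\Sigma\theta)\,\rmd\sigma .
\]
Combining the last two displays, and applying the divergence theorem to $W(\theta)A\theta$ on the unit ball, we get
\begin{align}
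\int\Big(1-\frac cs\Big)\rmd\sigma&=\frac12\int(A\theta)^\top\nabla W\,\rmd\sigma\nonumber\\
&=\frac12\int\big[(n+2)\theta^\top A\theta-\trace A\big]W\,\rmd\sigma .\label{eq:spectral}
\end{align}
By \eqref{eq:stein} with $b=0$, we have $c\ge\bbE q_\theta'(Z)$. Jensen's inequality and \eqref{eq:limit} then give
\[
1\ge\int\bbE\frac{s}{q_\theta'(Z)}\,\rmd\sigma\ge\int\frac sc\,\rmd\sigma\ge\int\Big(2-\frac cs\Big)\rmd\sigma .
\]
Thus the left-hand side of \eqref{eq:spectral} is nonpositive. Under (iv), the bracket in \eqref{eq:spectral} is the restriction to the sphere of a positive semidefinite quadratic form with mean $2\trace A/n>0$. It is therefore positive almost everywhere. Hence $W=0$ almost everywhere, and $\mu=\rho_f$.

\end{document}
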